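# Dependence of the Limit of Modified Mann Iteration on the Initial Point for Generalized Resolvents in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a uniformly convex and smooth Banach space whose normalized duality mapping is weakly sequentially continuous. Under parameter conditions of Plubtieng and Sriprad, which include summability of the anchor weights, the modified Mann iteration for a maximal monotone operator with a zero converges weakly. We ask whether its limit depends continuously on the initial point. For each admissible choice of parameters, we prove that it does so for all such operators if and only if the space is finite dimensional or a Hilbert space. The limit is always continuous at the points of a dense $G_\delta$ set. Our counterexamples are subdifferentials of Lipschitz convex functions. The same construction shows that the iterates need not be equicontinuous in infinite-dimensional $L^p$ spaces, $1<p<\infty$, $p\ne2$. We close with consequences for convex minimization.

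## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$ and normalized duality mapping $J$, and let $B\subset E^*\times E$ be a maximal monotone operator with a zero. If $E$ is a Hilbert space and $\liminf_n r_n>0$, Rockafellar [1] showed that the proximal point algorithm

$$x_1=x,\qquad x_{n+1}=(I+r_nB)^{-1}x_n \tag{1.1}$$

converges weakly to a zero of $B$. Güler [2] showed that the convergence need not be strong. Nevertheless, the limit is a nonexpansive function of $x$, because every step is nonexpansive.

In 2004, Kamimura et al. [3] obtained a weak convergence theorem in Banach spaces for maximal monotone $T\subset E\times E^*$ and the scheme

$$x_{n+1}=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)J(J+r_nT)^{-1}Jx_n\big). \tag{1.2}$$

Later, Ibaraki and Takahashi [4] treated Mann and Halpern iterations for the generalized resolvents $J_r=(I+rBJ)^{-1}$. Plubtieng and Sriprad [5] merged these two iterations into one: $x_1=x$ and

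$$\begin{aligned} y_n&=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\\ x_{n+1}&=\beta_nx+(1-\beta_n)y_n, \end{aligned}\tag{1.3}$$

where $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$. They considered two sets of conditions:

$$\alpha_n\to0,\qquad \beta_n\to0,\qquad \sum\beta_n=\infty,\qquad r_n\to\infty; \tag{1.4}$$

$$\limsup_{n\to\infty}\alpha_n<1,\qquad \sum\beta_n<\infty,\qquad \liminf_{n\to\infty}r_n>0. \tag{1.5}$$

Suppose that $E$ is uniformly convex and smooth. If the norm is uniformly Gâteaux differentiable and (1.4) holds, then $x_n\to Rx$, where $R$ is the sunny generalized nonexpansive retraction onto $(BJ)^{-1}0$ [5, Theorem 3.1]. This limit is continuous in $x$. If $J$ is weakly sequentially continuous and (1.5) holds, then $\{x_n\}$ converges weakly to a point $Qx\in(BJ)^{-1}0$ [5, Theorem 3.3].

This suggests a question which, to our knowledge, has not been considered: *is $Q$ also continuous?* Under exactly the hypotheses of [5, Theorem 3.3], we prove that $Q$ is continuous for every $B$ if and only if $E$ is finite dimensional or its norm comes from an inner product (Theorem 4.7). For example, continuity fails in $\ell_4^2\oplus_2\ell_2$, even for $\alpha_n=\beta_n=0$ and $r_n=1$. The construction also shows that equicontinuity of the iterates can fail in infinite-dimensional $L^p$ spaces with $1<p<\infty$, $p\ne2$.

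The closest result known to us is due to Vansover-Hager et al. [6]. Using a clock coordinate, they construct three-dimensional examples in which mirror descent amplifies an initial error exponentially over a finite number of steps. Here the norm is prescribed, and a single function turns arbitrarily small errors at a single point into a permanent error of fixed size. For (1.3) under (1.5), this cannot happen in finite dimensions (Theorem 3.1).

We use several earlier ideas. Moving along a sphere by small projections, with little loss of norm, is the mechanism of Hundal's example [7]. Bauschke and Tung [8] build an orbit by slowly shrinking a curve with a Gaussian kernel. Condition (b) of Lemma 4.2 is a two-curve variant of self-contractedness [9], and Durand-Cartagena and Lemenant [10] realize suitable Euclidean self-contracted curves as gradient orbits. The main new step, Lemma 4.4, uses the asymmetry of Birkhoff–James orthogonality to separate two such curves without any loss of norm.

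## 2. Preliminaries

Throughout, $E$ is uniformly convex and smooth, $B\subset E^*\times E$ is maximal monotone, and $Z(B)=(BJ)^{-1}0\neq\emptyset$. Until Section 5, we fix sequences satisfying (1.5) and put $b_n=\sum_{k\ge n}\beta_k$. We write $S_nx$ for the $n$th term of (1.3), and $S_n^fx$ when $B=\partial f$ for a convex function $f$ on $E^*$.

The mapping $J$ is homogeneous, bijective, strictly monotone and norm-to-weak continuous, and it is the Gâteaux derivative of $\frac12\|\cdot\|^2$. It is norm continuous if $E$ is uniformly smooth. Put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2, \tag{2.1}$$

so that $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$.

**Lemma 2.1** (see [12]). *If $\{u_n\}$ or $\{v_n\}$ is bounded and $\phi(u_n,v_n)\to0$, then $\|u_n-v_n\|\to0$.*

**Lemma 2.2** (see [13, 14]). *The sunny generalized nonexpansive retraction $R$ onto $Z(B)$ exists. If $T=R$ or $T=J_r$, then for $x\in E$ and $z\in Z(B)$,*

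$$\langle x-Tx,JTx-Jz\rangle\ge0,\qquad \phi(x,Tx)+\phi(Tx,z)\le\phi(x,z). \tag{2.2}$$

**Lemma 2.3** (see [5, (3.2), (3.3), (3.20)]). *For the sequence (1.3) and $z\in Z(B)$, one has $\phi(y_n,z)\le\phi(x_n,z)\le\phi(x,z)$, $\|x_n-J_{r_n}x_n\|\to0$, and*

$$\phi(x_m,z)\le\phi(x_n,z)+b_n\phi(x,z),\qquad m\ge n. \tag{2.3}$$

*In particular, $\lim_n\phi(x_n,z)$ exists.*

The proofs of these facts in [5] do not use weak continuity of $J$. The next lemma is James's theorem on the symmetry of orthogonality, stated for smooth spaces.

**Lemma 2.4** (see [11]). *If $\dim E\ge3$ and $E$ is not a Hilbert space, then there are unit vectors $a_0,a_1$ with*

$$\langle a_0,Ja_1\rangle=0,\qquad \kappa:=\langle a_1,Ja_0\rangle>0. \tag{2.4}$$

**Lemma 2.5.** *The mappings $R$, $J_r$ and $S_n$ are continuous. Let $f$ be a continuous convex function on $E^*$ with a minimizer. If $g_k$ are convex, $\operatorname{Lip}g_k\to0$ and $u_k\to x$, then $S_n^{f+g_k}u_k\to S_n^fx$ for each $n$.*

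*Proof.* Let $T=R$ or $T=J_r$. By (2.2) or the monotonicity of $B$,

$$\langle Tx-Ty,JTx-JTy\rangle\le\langle x-y,JTx-JTy\rangle.$$

By (2.2), $T$ is bounded on bounded sets, so Lemma 2.1 gives continuity. The resolvent of $\partial(f+g)$ at $x$ equals that of $\partial f$ at $x-rw$ for some $w$ with $\|w\|\le\operatorname{Lip}g$. Induction on $n$ completes the proof. □

For $1<p<\infty$, we say that $E$ has *property $(D_p)$* if it contains unit vectors $e_\nu$ such that

$$\lim_{\nu\to\infty}\|x+e_\nu\|^p=\|x\|^p+1,\qquad \forall x\in E. \tag{2.5}$$

This is a one-sequence form of property $(m_p)$ of Kalton and Werner [15]. No subsequence of $\{e_\nu\}$ can converge, so $\dim E=\infty$. Disjointly supported unit vectors show that every infinite-dimensional $L^p(\mu)$, including $\ell_p$, has $(D_p)$.

**Lemma 2.6** (compare [16]). *If $J$ is weakly sequentially continuous and $u_\nu\rightharpoonup0$, then $\|x+u_\nu\|^2-\|u_\nu\|^2\to\|x\|^2$ for every $x$. If also $\dim E=\infty$, then $E$ has $(D_2)$.*

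*Proof.* The difference equals $2\int_0^1\langle x,J(u_\nu+tx)\rangle\,dt$, and dominated convergence applies. An infinite-dimensional reflexive space contains a weakly null sequence of unit vectors. □

## 3. Continuity Theorems

We begin with two results which restrict where a discontinuity can occur.

**Theorem 3.1.** *Let $E$ be uniformly convex and smooth, and assume (1.5). If $\{S_nx\}$ has a strong cluster point $z$, then $z\in Z(B)$, $S_nx\to z$, and $\{S_n\}$ is equicontinuous at $x$. This applies whenever $\{S_nx\}$ lies in a finite-dimensional subspace.*

*Proof.* The pairs $(JJ_{r_n}x_n,(x_n-J_{r_n}x_n)/r_n)$ belong to $B$. By Lemma 2.3, along a subsequence their first entries converge weakly to $Jz$ and their second entries converge strongly to $0$. Maximality gives $z\in Z(B)$. Thus $\phi(x_n,z)\to0$ and $x_n\to z$.

If $u_k\to x$, then (2.3) and Lemma 2.5 give

$$\limsup_{k\to\infty}\ \sup_{m\ge n}\phi(S_mu_k,z)\le\phi(x_n,z)+b_n\phi(x,z). \tag{3.1}$$

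The right side tends to $0$ as $n\to\infty$. Equicontinuity follows from Lemma 2.1 and the continuity of $S_1,\dots,S_n$. The last assertion holds because orbits are bounded. □

The next description of the limit follows the one given for (1.2) in [3].

**Theorem 3.2.** *Let $E$ be uniformly convex and smooth, let $J$ be weakly sequentially continuous, and assume (1.5). Then $RS_nx\to Qx$ strongly for every $x$. Consequently, $Q$ is norm continuous at every point of a dense $G_\delta$ subset of $E$.*

*Proof.* The points $z_n=Rx_n$ are bounded. By (2.2) and (2.3),

$$\phi(x_m,z_m)+\phi(z_m,z_n)\le\phi(x_n,z_n)+b_n\phi(x,z_n),\qquad m\ge n. \tag{3.2}$$

Hence $\phi(x_n,z_n)$ converges, and $\{z_n\}$ is Cauchy by Lemma 2.1. Let $z$ be its limit, and put $u_n=x_n-Qx$, so that $u_n\rightharpoonup0$. For $t>0$, Lemma 2.6 yields

$$2t\langle u_n,Jz_n\rangle\le\|z_n+tu_n\|^2-\|z_n\|^2=t^2\|u_n\|^2+o(1).$$

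Thus $\limsup_n\langle u_n,Jz_n\rangle\le0$. Passing to the limit in $\langle x_n-z_n,Jz_n-JQx\rangle\ge0$, we get $\langle Qx-z,Jz-JQx\rangle\ge0$, so $z=Qx$. The last assertion is Baire's theorem on pointwise limits of continuous mappings. □

## 4. Discontinuity of the Limit

We build a convex function by adding small piecewise linear terms. The following notation is used in any uniformly convex and smooth space $X$.

A *cut* is a function $\ell(u)=\langle w,Ju\rangle-c$, where $0\ne w\in X$ and $c>0$. It is continuous, $t\mapsto\ell(u-tw)$ is strictly decreasing, and

$$\ell(u)\le0,\quad 0\le\lambda<1\quad\Longrightarrow\quad\ell(\lambda u)<0. \tag{4.1}$$

Let $\mathcal L=(\ell_i)$ be a finite list of cuts. A point is *regular* for $\mathcal L$ if all the cuts are nonpositive there and at most one vanishes. A *penalty* for $\mathcal L$ is a function

$$f(y^*)=\sum_i\varepsilon_i\max\{\langle w_i,y^*\rangle-c_i,0\},\qquad \varepsilon_i>0.$$

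Its *size* is $|f|=\sum_i\varepsilon_i\|w_i\|\ge\operatorname{Lip}f$. The set $Z(\partial f)$ consists of the points where all the cuts are nonpositive, and it contains $0$.

A point $u=x-\sum_is_iw_i$ equals $J_rx$ provided that

$$0\le s_i\le r\varepsilon_i,\qquad s_i=0\ \text{ if }\ell_i(u)<0,\qquad s_i=r\varepsilon_i\ \text{ if }\ell_i(u)>0. \tag{4.2}$$

These are the optimality conditions for

$$\min\Big\{\tfrac12\big\|x-\sum_i s_iw_i\big\|^2+\sum_i c_is_i:\ 0\le s_i\le r\varepsilon_i\Big\}. \tag{4.3}$$

Therefore the orbit of $x$ lies in $x+\operatorname{span}\{w_i\}$ and depends only on the norm of $\operatorname{span}\{x,w_i\}$. By Theorem 3.1, it has a strong limit $Q_fx$, and $Q_f$ is continuous.

If $\mathcal L'$ extends $\mathcal L$, we write

$$(\mathcal L,u_0,u_1)\rightsquigarrow(\mathcal L',u_0',u_1')$$

when for each $\delta>0$ there is $\eta>0$ with the following property. Whenever $f$ is a penalty for $\mathcal L$ and $\|Q_fx^i-u_i\|<\eta$ for $i=0,1$, there is a penalty $g$ for the added cuts such that $|g|<\delta$ and $\|Q_{f+g}x^i-u_i'\|<\delta$ for $i=0,1$. This relation is transitive, and the two points play symmetric roles.

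**Lemma 4.1.** *Let $u$ be regular for $\mathcal L$, let $u'\ne u$, and suppose that all cuts of $\mathcal L$ are negative on $(u,u']$. Put*

$$\ell_0(y)=\langle u-u',Jy-Ju'\rangle. \tag{4.4}$$

*Suppose that $\ell_0(0)<0$, and that $\ell_0$ and all cuts of $\mathcal L$ are nonpositive at $z$. Then $(\mathcal L,u,z)\rightsquigarrow(\mathcal L\cup\{\ell_0\},u',z)$.*

*Proof.* Number the cuts of $\mathcal L$ so that only $\ell_1$ can vanish at $u$; if $\mathcal L$ is empty, omit this index. Put $w_0=u-u'$ and $U(s)=u-\sum_{i\ge0}s_iw_i$.

Given $\delta$, choose $0<\tau<1$ with $\tau\|w_0\|<\delta/3$ such that the cuts of $\mathcal L$ are negative on $(u,u-(1+\tau)w_0]$. Let $W=\prod_i[0,d_i]$, where $d_0=1+\tau$, $d_i=0$ for $i\ge2$, and $0<d_1\|w_1\|<\delta/3$. If $d_1$ is small, then for $s\in W$ and $\Delta=0$,

$$\ell_i(U(s)+\Delta)<0\ \text{ if }s_i=d_i,\qquad \ell_0(U(s)+\Delta)>0\ \text{ if }s_0\le1-\tau. \tag{4.5}$$

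For $\ell_1$ this follows from $\ell_1(u-s_0w_0-d_1w_1)<\ell_1(u-s_0w_0)\le0$. For the other cuts it follows by continuity from the case $d_1=0$. By compactness, there is $\eta\in(0,\delta/6)$ such that (4.5) holds whenever $\|\Delta\|\le2\eta$. By Lemma 2.1, we may also arrange that

$$\|y-z\|<\eta,\quad \phi(q,z)\le\phi(y,z)+\eta\quad\Longrightarrow\quad\|q-z\|<\delta. \tag{4.6}$$

Suppose that $\|Q_fx^0-u\|<\eta$ and $\|Q_fx^1-z\|<\eta$. Let $g$ be the penalty for $\ell_0$ with weight $\varepsilon_0$. Choose first $N$ large and then, by Lemma 2.5, $\varepsilon_0$ small, so that $|g|<\delta$ and

$$\|S_N^{f+g}x^0-u\|,\qquad \|S_N^{f+g}x^1-z\|,\qquad 2b_N\|x^0\|,\qquad b_N\phi(x^1,z)$$

are all less than $\eta$. Then (2.3) and (4.6) give $\|Q_{f+g}x^1-z\|<\delta$.

Let $x_n,y_n$ be generated from $x^0$ by $f+g$, and put

$$\Delta_n=x_N-u+\sum_{k=N}^{n-1}\beta_k(x^0-y_k).$$

Lemma 2.3, applied with the point $0$, gives $\|y_k\|\le\|x^0\|$. Hence $\|\Delta_n\|\le2\eta$. We claim that $x_n=U(s^n)+\Delta_n$ with $s^n\in W$ for every $n\ge N$.

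This holds for $n=N$ with $s^N=0$. Given $s^n$, let $\hat s$ minimize $\frac12\|U(s)+\Delta_n\|^2+\sum_ic_is_i$ subject to

$$s_i^n\le s_i\le\min\{d_i,\ s_i^n+r_n\varepsilon_i\},$$

and put $\hat u=U(\hat s)+\Delta_n$. The $i$th partial derivative at $\hat s$ is $-\ell_i(\hat u)$. If $\ell_i(\hat u)<0$, then $\hat s_i=s_i^n$. If $\ell_i(\hat u)>0$, then $\hat s_i$ equals its upper bound, which is not $d_i$ by (4.5). Thus $\hat s-s^n$ satisfies (4.2), and $\hat u=J_{r_n}x_n$. The claim follows with $s^{n+1}=\alpha_ns^n+(1-\alpha_n)\hat s$.

Consequently $Q_{f+g}x^0=U(s)+\Delta$ with $s\in W$ and $\|\Delta\|\le2\eta$. Since $\ell_0$ is nonpositive there, (4.5) gives $|s_0-1|\le\tau$. Hence $\|Q_{f+g}x^0-u'\|<\delta$. □

**Lemma 4.2.** *Let $X$ be uniformly convex and uniformly smooth, and let $\rho,\sigma>0$. Let $\xi_0,\xi_1:[0,3]\to X$ be $C^2$ curves of unit vectors, constant near $0$, with $\xi_0(t)\ne\xi_1(t)$ for all $t$. Assume the following for $i,j\in\{0,1\}$.*

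*(a) The point $\rho\xi_i(0)$ is regular for $\mathcal L$, and $\ell(\rho e^{-\sigma t}\xi_i(t))\le0$ for all $\ell\in\mathcal L$ and all $t$.*

*(b) Whenever $s\le t$,*

$$\langle\xi_i'(s),J\xi_j(t)\rangle\ge-\frac\sigma2\big(1-\langle\xi_i(s),J\xi_j(t)\rangle\big). \tag{4.7}$$

*Then there is an extension $\mathcal L'$ for which both points $u_i'=\rho e^{-6\sigma}\xi_i(3)$ are regular and $(\mathcal L,\rho\xi_0(0),\rho\xi_1(0))\rightsquigarrow(\mathcal L',u_0',u_1')$.*

*Proof.* Let $h=3/N$ and $\theta=e^{-\sigma h}$. We move two points, one at a time. For $n=1,\dots,N$, first point $i=0$ and then point $i=1$ makes the two moves

$$\rho\theta^{2n-2}\xi_i((n-1)h)\ \longmapsto\ \rho\theta^{2n-1}\xi_i(nh)\ \longmapsto\ \rho\theta^{2n}\xi_i(nh), \tag{4.8}$$

called *oblique* and *radial*, respectively. With a move from $u$ to $u'$ we associate the segment $(u,u']$ and the function (4.4). We prove that, for large $N$:

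(i) every cut of $\mathcal L$ is negative on all the segments;

(ii) the function of each move is negative at $0$, at the current position of the other point, and on the segments of all later moves.

These statements show that both positions stay regular as the new cuts are added. Indeed, once a point has moved, only the cut of its latest move vanishes at its position. Lemma 4.1 then applies to each move in turn, and transitivity gives the conclusion.

To prove (i), let both curves be constant on $[0,t_0]$, where $t_0>0$. Moves with $nh\le t_0$ are covered by (4.1). All other segments lie within $O(h)$ of the compact set $\{\rho e^{-2\sigma t}\xi_i(t):t\ge t_0,\ i=0,1\}$. The cuts of $\mathcal L$ are negative on this set by (a) and (4.1).

To prove (ii), consider a move of point $i$ from $u$ to $u'=\rho'\xi_i(s)$, where $s=nh$. Then

$$d:=\frac{u'-u}{h\rho'}=\iota\,\xi_i'(s)-\sigma\xi_i(s)+O(h),$$

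where $\iota=1$ for an oblique move and $\iota=0$ for a radial one. Its function is negative at $\rho'y$ exactly when

$$\Phi:=\langle d,Jy-J\xi_i(s)\rangle>0.$$

Suppose that for infinitely many $N$ some move and some point $\rho'y$ listed in (ii) have $\Phi\le0$. Along a subsequence, $i$ and $\iota$ are fixed, $s\to\bar s$, and $y\to\lambda\xi_j(\bar t)$ with $\bar t\ge\bar s$. Here either $y=0$ and $\lambda=0$, or $\rho'y$ lies on the path of point $j$ and $\lambda=e^{-2\sigma(\bar t-\bar s)}$. Since $\langle\xi_i',J\xi_i\rangle=0$, (4.7) gives

$$\lim\Phi\ge\frac{\lambda\sigma}2\big(1-\langle\xi_i(\bar s),J\xi_j(\bar t)\rangle\big)+\sigma(1-\lambda).$$

Therefore $\lambda=1$, $\bar t=\bar s$ and, by strict convexity, $j=i$. So $\rho'y$ lies on a later segment of the same point, and $\|y\|<1$. For a radial move, $d$ is a negative multiple of $\xi_i(s)$, so $\Phi>0$, a contradiction.

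For an oblique move, put $\Gamma(t)=e^{-\sigma(t-s)}\xi_i(t)$, and let $\bar\Gamma$ interpolate $\Gamma$ linearly at the multiples of $h$. By (4.8), $y=\lambda'\bar\Gamma(t)$ with $0<\lambda'<1$, $t\ge s$ and $t-s\to0$. We have

$$\Phi=\lambda'\langle d,J\bar\Gamma(t)-J\Gamma(s)\rangle+(1-\lambda')\langle-d,J\Gamma(s)\rangle,$$

and the last pairing tends to $\sigma$. If $t=s$, then $\Phi>0$. Otherwise let $\tau$ be the least multiple of $h$ with $\tau\ge t-s$. Then $\tau\to0$, (4.8) gives $\lambda'\le e^{-\sigma\tau}$, and the $C^2$ bound gives

$$\frac{\bar\Gamma(t)-\Gamma(s)}{t-s}=d+O(\tau).$$

By the monotonicity and norm continuity of $J$,

$$\langle d,J\bar\Gamma(t)-J\Gamma(s)\rangle\ge-O(\tau)\,\|J\bar\Gamma(t)-J\Gamma(s)\|=-o(\tau).$$

Thus $\Phi\ge\sigma^2\tau-o(\tau)>0$, again a contradiction. □

Let $H$ be a separable infinite-dimensional Hilbert space, and let $H^3=H\oplus_pH\oplus_pH$. For a finite-dimensional subspace $F\subset E$, we use the auxiliary space

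$$X=F\oplus_p\mathbb R\oplus_pH^3. \tag{4.9}$$

It is uniformly convex and uniformly smooth. On a unit vector $(u_k)$ of an $\ell_p$-sum, the duality mapping takes the value $(\|u_k\|^{p-2}Ju_k)$, with zero components sent to zero.

**Lemma 4.3.** *Let $E$ have $(D_p)$, and let $F\subset Y\subset X$ with $\dim Y<\infty$. There are linear injections $T_\nu:Y\to E$, equal to the identity on $F$, such that*

$$\langle T_\nu w,JT_\nu u\rangle\longrightarrow\langle w,Ju\rangle \tag{4.10}$$

*uniformly for bounded $u,w\in Y$. Let $f$ be a penalty with all $w_i\in Y$, and obtain $f_\nu$ by replacing $w_i$ with $T_\nu w_i$. Then for $x\in Y$ one has $Q_{f_\nu}T_\nu x=T_\nu q_\nu$ with $q_\nu\to Q_fx$.*

*Proof.* By (2.5), homogeneity and compactness, $\|x+te_\nu\|^p\to\|x\|^p+|t|^p$ uniformly on bounded subsets of $F\times\mathbb R$. Repeating this with successively larger subspaces, we embed $F\oplus_p\ell_p^N$ almost isometrically into $E$, fixing $F$.

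The space $\mathbb R\oplus_pH^3$ embeds isometrically into $L^p[0,1]$, and finite-dimensional subspaces of $L^p[0,1]$ embed almost isometrically into the spaces $\ell_p^N$ (see [17]). This gives $T_\nu$ with $\|T_\nu u\|\to\|u\|$. Pointwise convergence of differentiable convex functions on $Y$ to a differentiable function implies locally uniform convergence of their gradients [18, Theorem 25.7]. This proves (4.10).

Write $S_n^{f_\nu}T_\nu x=T_\nu x_n^\nu$. If $x_n^\nu\to S_n^fx$, the corresponding objectives in (4.3) converge uniformly on their common box. Cluster points of their minimizers therefore minimize the limiting objective. By induction, $x_n^\nu\to S_n^fx$ for each $n$.

Put $q=Q_fx$. For $0<\lambda<1$, (4.1) and (4.10) show that $\lambda T_\nu q\in Z(\partial f_\nu)$ for large $\nu$. By (2.3),

$$\limsup_{\nu\to\infty}\phi(T_\nu q_\nu,\lambda T_\nu q)\le\phi(S_n^fx,\lambda q)+b_n\phi(x,\lambda q).$$

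As $n\to\infty$, the right side tends to $(1-\lambda)^2\|q\|^2$. Letting $\lambda\to1$ and using Lemma 2.1, we obtain $q_\nu\to q$. □

The next lemma takes two arbitrarily close unit vectors to almost orthogonal ones. The separation is driven by small, fast oscillations along $a_0$ and $a_1$.

**Lemma 4.4.** *Let $F$ contain unit vectors $a_0,a_1$ satisfying (2.4), and let $0<A<1$ and $\delta>0$. There are $L>2$ and smooth curves of unit vectors in $X$,*

$$\Xi_i(t)=\zeta_i(t)a_i+G_i(t),\qquad G_i(t)\in H^3,\quad 0\le t\le L,\quad i=0,1,$$

*with the following properties.*

1. *$\zeta_i\ge0$, $\zeta_i^{p-1}\le\delta$, and $\zeta_i=0$ on $[0,2]\cup\{L\}$. The second component of $G_0$ never vanishes, and that of $G_1$ is zero.*
2. *$\langle\Xi_0(0),J\Xi_1(0)\rangle=\langle\Xi_1(0),J\Xi_0(0)\rangle=A^p$ and $0\le\langle\Xi_1(L),J\Xi_0(L)\rangle\le\delta$.*
3. *$\langle\Xi_i(0),J\Xi_j(t)\rangle$ is nonnegative, and is at most $3/10$ for $t\ge2$.*
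4. *$\langle\Xi_i'(s),J\Xi_j(t)\rangle\ge0$ whenever $s\le t$.*

*Proof.* For an interval $(a,b)\subset(0,1)$, consider the $1$-periodic function equal to $\exp(-1/((t-a)(b-t)))$ on $(a,b)$ and to $0$ elsewhere in $[0,1]$. Let $\chi_0$ and $\chi_1$ correspond to $(\frac14,\frac12)$ and $(\frac14,\frac34)$, respectively. All their positive powers are smooth, $\chi_1'\chi_0^{p-1}\ge0$, and $I_0:=\int_0^1\chi_1'\chi_0^{p-1}>0$.

Put $\mu=\min\{\delta,A/2\}$, and fix an integer $M$ with $M^{(p-1)/p}\ge e$. For a large integer $L$, define

$$\gamma=\frac{(A-\mu)A^{p-1}}{\kappa I_0(L-2)},\qquad \zeta_i(t)=(\gamma M^{-n})^{1/p}\chi_i(M^nt)$$

for $t\in[n,n+1]$, $2\le n<L$, and put $\zeta_i=0$ on $[0,2]$. If $s\le t$ have integer parts $m\le n$, then

$$|\zeta_i'(s)|\,\zeta_j(t)^{p-1}\le\|\chi_i'\|_\infty\,\gamma M^{-(n-m)(p-1)/p}\le C_1\gamma e^{-(t-s)}, \tag{4.11}$$

where $C_1$ is independent of $L$. Define

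$$A_0=A,\qquad A_1(t)=A-\kappa A^{1-p}\int_0^t\zeta_1'\zeta_0^{p-1},\qquad V_i=(1-A_i^p-\zeta_i^p)^{1/p}.$$

Each interval $[n,n+1]$ with $n\ge2$ contributes $\gamma I_0$ to the integral, so $A_1$ decreases from $A$ to $\mu$. For large $L$ we have $\zeta_i^{p-1}\le\delta$ and $V_i^p\ge(1-A^p)/2$. By (4.11), $|A_i'|+|V_i'|\le C_2\gamma$ with $C_2$ independent of $L$. Fix $L$ so large that, in addition,

$$(C_1+2C_2)\gamma\le\mu^p/2. \tag{4.12}$$

For $0<\varepsilon\le\frac12$, let $K(\tau)=\exp(\varepsilon-\sqrt{\tau^2+\varepsilon^2})$. Since $e^{-\sqrt x}$ is the Laplace transform of a probability measure, $K$ is a mixture of Gaussians. It is therefore the characteristic function of a probability measure $\pi$, which has all moments because $K$ is smooth. The functions $\omega\mapsto e^{\mathrm i\omega t}$ in $L^2(\pi)$, regarded as a real Hilbert space, give a smooth curve of unit vectors $k(t)\in H$ with $\langle k(s),k(t)\rangle=K(t-s)$. Direct computation gives $|K|\le1$, $|K'|\le1$ and, for $\tau\ge0$,

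$$K(\tau)\le2e^{-\tau},\qquad -K'(\tau)\ge\tfrac12\min\{1,\tau/\varepsilon\}\,e^{-\tau}. \tag{4.13}$$

Set $G_0=(A_0k,V_0k,0)$ and $G_1=(A_1k,0,V_1k)$. Then $\|\Xi_i\|=1$, and properties 1 and 2 hold. Let $\mathbf m_0=(A_0,V_0,0)$ and $\mathbf m_1=(A_1,0,V_1)$, and let $\mathbf m_j^*$ be the coordinatewise $(p-1)$th power of $\mathbf m_j$. By Hölder's inequality,

$$\mu^p\le\mathbf m_i(s)\cdot\mathbf m_j^*(t)\le1.$$

Thus $0\le\langle\Xi_i(0),J\Xi_j(t)\rangle\le K(t)$, and property 3 follows from $2e^{-2}<3/10$.

For property 4, write

$$\langle\Xi_i'(s),J\Xi_j(t)\rangle=U_{ij}(s,t)-K'(t-s)\,\mathbf m_i(s)\cdot\mathbf m_j^*(t), \tag{4.14}$$

where

$$U_{ij}(s,t)=\zeta_i'(s)\zeta_j(t)^{p-1}\langle a_i,Ja_j\rangle+K(t-s)\,\mathbf m_i'(s)\cdot\mathbf m_j^*(t).$$

All four functions $U_{ij}$ vanish when $t=s$. For $i=j$ this follows by differentiating $\zeta_i^p+A_i^p+V_i^p=1$. For $i\ne j$, (2.4) gives

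$$U_{01}(s,s)=A_0'A_1^{p-1}=0,\qquad U_{10}(s,s)=\kappa\zeta_1'\zeta_0^{p-1}+A_1'A^{p-1}=0.$$

Moreover, $|\partial_tU_{ij}|\le C_3$ with $C_3$ independent of $\varepsilon$. Together with (4.11)–(4.13), this gives, for $\tau=t-s\ge0$,

$$|U_{ij}(s,t)|\le\min\{C_3\tau,\ \tfrac12\mu^pe^{-\tau}\}.$$

The second term on the right of (4.14) is at least $\frac12\mu^pe^{-\tau}$ if $\tau\ge\varepsilon$, and at least $\mu^p\tau/(4\varepsilon)$ if $\tau\le\varepsilon$. Choosing $\varepsilon$ with $4C_3\varepsilon\le\mu^p$ proves property 4. □

Now let $E$ have $(D_p)$ and not be a Hilbert space. Fix $a_0,a_1$ as in Lemma 2.4. Since $J$ is onto, there is a unit vector $v$ with $\langle a_0,Jv\rangle=\langle a_1,Jv\rangle=0$.

Fix smooth functions $\lambda_\pm:[0,1]\to[0,1]$ with $\lambda_-^p+\lambda_+^p=1$, where $\lambda_+$ is nondecreasing, equals $0$ near $0$, and equals $1$ near $1$. Put $C_0=4\max|\lambda_-'|\ge4$. We have

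$$\lambda_-'(s)\lambda_-(t)^{p-1}+\lambda_+'(s)\lambda_+(t)^{p-1}\ge0,\qquad s\le t, \tag{4.15}$$

because the left side is nondecreasing in $t$ and vanishes at $t=s$.

For a penalty $f$, call the pair $(f,x)$ *$\delta$-good* if $q=Q_fx$ is regular, $|\langle q,Jv\rangle|<\delta\|q\|$, and all cuts of $f$ are negative at $e^{-\delta}\|q\|v$.

**Proposition 4.5.** *Let $(f,x)$ be $\delta$-good in $E$, where $0<\delta\le1/5$, and put $\bar\rho=e^{-6C_0\delta}\|Q_fx\|$. For every $\eta>0$ there are a penalty $g$ and points $\hat x,\hat u\in E$ such that $(f+g,\hat x)$ is $\eta$-good and each of*

$$|g|,\quad\|\hat x-x\|,\quad\|\hat u-x\|,\quad\big|\|Q_{f+g}\hat x\|-\bar\rho\big|,\quad\|Q_{f+g}\hat u-\bar\rho v\|$$

*is less than $\eta$.*

*Proof.* Put $\sigma=C_0\delta$. Let $F$ be spanned by $x,v,a_0,a_1$ and the vectors $w_i$ of $f$. We first work in the space (4.9), where $f$ is also a penalty.

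Let $e_*$ be a unit vector of the summand $\mathbb R$, and put $x^i=x+(-1)^i\varepsilon e_*$. The reflection $e_*\mapsto-e_*$ is an isometry which fixes every $w_i$, so it exchanges the two orbits. Hence

$$Q_fx^i=q_\varepsilon+(-1)^i\varepsilon e_*=:\rho z_i,\qquad q_\varepsilon\in F,\quad\|z_i\|=1.$$

By continuity, $q_\varepsilon\to Q_fx\neq0$ as $\varepsilon\to0$. Fix $\varepsilon>0$ so small that $\varepsilon<\min\{\eta,\|q_\varepsilon\|\}$, both points $\rho z_i$ are regular, $|\langle z_i,Jv\rangle|<\delta$, all cuts are negative at $e^{-\delta}\rho v$, and $|e^{-6\sigma}\rho-\bar\rho|<\eta$. Then

$$\langle z_0,Jz_1\rangle=\langle z_1,Jz_0\rangle=\frac{\|q_\varepsilon\|^p-\varepsilon^p}{\rho^p}=:A^p\in(0,1).$$

Apply Lemma 4.4 with this $A$ and with a number $\delta_*\le\delta$ so small that all cuts are negative on the closed ball of radius $\rho\delta_*$ about $0$. Define

$$\begin{aligned}
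&\xi_i(t)=\lambda_-(t)z_i+\lambda_+(t)\Xi_i(0), &&0\le t\le1,\\
&\xi_i(t)=\Xi_i(L\lambda_+(t-1)), &&1\le t\le2,\\
&\xi_0(t)=\Xi_0(L),\quad \xi_1(t)=\lambda_-(t-2)\Xi_1(L)+\lambda_+(t-2)v, &&2\le t\le3.
\end{aligned}$$

These are smooth curves of unit vectors, constant near $0$. We have $\xi_0(t)\ne\xi_1(t)$ because $z_0\ne z_1$ and because of property 1.

We check condition (a) of Lemma 4.2. A cut of $f$ depends only on the $F^*$-component of $Ju$. On the three pieces, its value at $\rho e^{-\sigma t}\xi_i(t)$ therefore equals its value at

$$\rho e^{-\sigma t}\lambda_-^{p-1}z_i,\qquad \rho e^{-\sigma t}\zeta_i^{p-1}a_i,\qquad 0\ \text{ or }\ \rho e^{-\sigma t}\lambda_+^{p-1}v,$$

respectively. These values are nonpositive by (4.1) and our choices, since $\sigma t\ge\delta$ on the last piece.

Inequality (4.7) holds if its left side is nonnegative. It also holds if

$$\langle\xi_i'(s),J\xi_j(t)\rangle\ge-\sigma/4,\qquad\langle\xi_i(s),J\xi_j(t)\rangle\le1/2. \tag{4.16}$$

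For $t\ge1$ we can write

$$J\xi_j(t)=\mu_1J\Xi_j(t')+\mu_2Jv,\qquad\mu_1,\mu_2\in[0,1], \tag{4.17}$$

where $t'=L\lambda_+(\min\{t-1,1\})$, and $\mu_2=0$ unless $t'=L$.

*Case 1: $s\le t\le1$.* By property 2, the left side of (4.7) equals $\langle z_i,Jz_j\rangle$ times the left side of (4.15). It is nonnegative.

*Case 2: $s\le1\le t$.* If $t'\le2$, then $\langle z_i,J\xi_j(t)\rangle=0$, and property 3 gives nonnegativity. If $t'>2$, then

$$|\langle z_i,J\xi_j(t)\rangle|\le\delta,\qquad 0\le\langle\Xi_i(0),J\xi_j(t)\rangle\le3/10.$$

Since $\delta\le1/5$ and $\delta\max|\lambda_-'|=\sigma/4$, (4.16) follows.

*Case 3: $1\le s\le2$.* Property 4, (4.17) and $\langle\Xi_i',Jv\rangle=0$ give nonnegativity.

*Case 4: $s\ge2$.* The left side is zero if $i=0$, and is nonnegative by (4.15) if $i=j=1$. For $(i,j)=(1,0)$, property 2 gives (4.16).

Lemma 4.2 now provides an extended list for which $\rho e^{-6\sigma}\Xi_0(L)$ and $\rho e^{-6\sigma}v$ are regular. Since $Q_fx^i=\rho\xi_i(0)$ exactly, there are penalties $g$ of arbitrarily small size for which $Q_{f+g}x^0$ and $Q_{f+g}x^1$ are arbitrarily close to these two points. We have $\langle\Xi_0(L),Jv\rangle=0$, and all cuts are negative at $e^{-\eta}\rho e^{-6\sigma}v$ by (4.1). Thus the conclusion holds in $X$ with $\hat x=x^0$ and $\hat u=x^1$.

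The conclusion consists of finitely many strict inequalities, since a limit is regular as soon as all but one of the cuts are negative there. Apply Lemma 4.3 to the span of $F$, $e_*$ and the vectors of $g$. For large $\nu$, the mapping $T_\nu$ carries the conclusion to $E$ and leaves $f$, $x$ and $v$ unchanged. □

**Theorem 4.6.** *Let $E$ be a uniformly convex and smooth Banach space which has $(D_p)$ for some $1<p<\infty$ and is not a Hilbert space. Fix any sequences satisfying (1.5), and let $\varepsilon>0$. There are a Lipschitz convex function $f:E^*\to[0,\infty)$, points $x,z\in E$ with*

$$f(0)=f(Jz)=0,\qquad 0<\|x\|\le(1+\varepsilon)\|z\|,$$

*and points $u^{(k)}\to x$ such that*

$$\lim_{n\to\infty}\langle S_n^fx,Jz\rangle=0,\qquad \lim_{k\to\infty}\limsup_{n\to\infty}\|S_n^fu^{(k)}-z\|=0. \tag{4.18}$$

*In particular, $\{S_n^f\}$ is not equicontinuous at $x$.*

*Proof.* Let $f_0=0$, $x^{(0)}=a_0$ and $0<\delta_0\le1/5$. The pair $(f_0,x^{(0)})$ is $\delta_0$-good. We choose positive numbers $\delta_k\le\delta_{k-1}/2$ inductively and apply Proposition 4.5 with $\delta=\delta_{k-1}$ and $\eta=\delta_k$. This produces $f_k=f_{k-1}+g_k$ and points $x^{(k)},u^{(k)}$.

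After the $k$th application, choose $n_k\ge k$ such that

$$\|S_{n_k}^{f_k}x^{(k)}-Q_{f_k}x^{(k)}\|<\delta_k,\qquad \|S_{n_k}^{f_k}u^{(k)}-Q_{f_k}u^{(k)}\|<\delta_k.$$

By Lemma 2.5, we can take $\delta_{k+1}$ so small that these two iterates stay within $\delta_k$ of the same two points under the following changes: adding to $f_k$ a convex function with Lipschitz constant at most $2\delta_{k+1}$, and moving the initial point by at most $2\delta_{k+1}$.

Put $f=\sum_kg_k$ and $x=\lim_kx^{(k)}$. Then $f$ is nonnegative, convex and Lipschitz, $f(0)=0$, and $u^{(k)}\to x$. Since $\sum_{l>k}\delta_l\le2\delta_{k+1}$,

$$\|S_{n_k}^fx-Q_{f_k}x^{(k)}\|<\delta_k,\qquad \|S_{n_k}^fu^{(k)}-Q_{f_k}u^{(k)}\|<\delta_k. \tag{4.19}$$

The numbers $\rho_k=\|Q_{f_k}x^{(k)}\|$ satisfy $\rho_0=1$ and $\rho_k\le\|x^{(k)}\|\le2$. Hence $|\rho_k-\rho_{k-1}|\le(12C_0+1)\delta_{k-1}$, and $\rho_k\to\rho$ with $|\rho-1|\le(24C_0+2)\delta_0$. Put $z=\rho v$. Since $\|x-a_0\|\le\delta_0$, the required norm inequalities hold if $\delta_0$ is small.

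Each cut of $f_k$ is negative at $e^{-\delta_l}\rho_lv$ for every $l\ge k$, so it is nonpositive at $z$. Thus $f(Jz)=0$. Also $Q_{f_k}u^{(k)}\to z$, so (4.19) gives $S_{n_k}^fu^{(k)}\to z$. The second assertion of (4.18) follows from (2.3) and Lemma 2.1.

Finally, by Lemma 2.3, the sequence

$$2\langle S_n^fx,Jz\rangle=\phi(S_n^fx,0)-\phi(S_n^fx,z)+\|z\|^2$$

converges. By goodness and (4.19), it tends to $0$ along $\{n_k\}$. This proves the first assertion. □

We can now answer the question of the introduction. As before, all operators are maximal monotone and have a zero.

**Theorem 4.7.** *Let $E$ be a uniformly convex and smooth Banach space, and suppose that $J$ is weakly sequentially continuous. Fix any sequences satisfying (1.5), and let $Qx$ be the weak limit of (1.3). The following are equivalent:*

1. *$\{S_n\}$ is equicontinuous at every point, for every $B$;*
2. *$Q$ is norm continuous for every $B$;*
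3. *$Q$ is norm-to-weak continuous whenever $B=\partial f$ for a Lipschitz convex function $f$ with a minimizer;*
4. *$E$ is finite dimensional or a Hilbert space.*

*Proof.* Weak lower semicontinuity of the norm gives (1)⇒(2), and (2)⇒(3) is clear.

If (4) fails, then $E$ has $(D_2)$ by Lemma 2.6. Theorem 4.6 gives $u^{(k)}\to x$ with $Qu^{(k)}\to z\ne0$ and $\langle Qx,Jz\rangle=0$. Hence $\|Qx-z\|\ge\|z\|$, and (3) fails.

Finally, (4)⇒(1) follows from Theorem 3.1 in finite dimensions. In a Hilbert space each $S_n$ is nonexpansive, by induction. □

*Remark 4.8.* By Theorem 3.1, the orbit of $x$ in Theorem 4.6 has no strong cluster point. The ratio $\|z\|/\|x\|$ there is nearly as large as possible, since $\|S_n^fu\|\le\|u\|$ forces $\|z\|\le\|x\|$. We have not decided whether equicontinuity can also fail in every infinite-dimensional uniformly convex and smooth space which has none of the properties $(D_p)$. By Lemma 2.6, such spaces lie outside the scope of [5, Theorem 3.3].

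## 5. Applications

Let $f:E^*\to(-\infty,\infty]$ be proper, lower semicontinuous and convex, with a minimizer. Then $\partial f$ is maximal monotone, and (1.3) becomes (see [5, Section 5]) $x_1=x$ and

$$\begin{aligned}
z_n^*&=\arg\min_{y^*\in E^*}\Big\{f(y^*)+\frac1{2r_n}\|y^*\|^2-\frac1{r_n}\langle x_n,y^*\rangle\Big\},\\
x_{n+1}&=\beta_nx+(1-\beta_n)\big(\alpha_nx_n+(1-\alpha_n)J^{-1}z_n^*\big).
\end{aligned}\tag{5.1}$$

In the following setting, the total anchor weight decides whether this algorithm selects a solution continuously.

**Theorem 5.1.** *Let $E$ be an infinite-dimensional, uniformly convex and uniformly smooth Banach space which is not a Hilbert space, and suppose that $J$ is weakly sequentially continuous. Let $\alpha_n\to0$, $\beta_n\to0$ and $r_n\to\infty$. Then (5.1) converges weakly for all $f$ as above and all $x$. Its limit is a continuous function of $x$ for every such $f$ if and only if $\sum\beta_n=\infty$.*

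*Proof.* If $\sum\beta_n=\infty$, the limit is $Rx$ by [5, Theorem 3.1], and $R$ is continuous by Lemma 2.5. Otherwise (1.5) holds, and we apply [5, Theorem 3.3] and Theorem 4.7. □

The choice $\alpha_n=\beta_n=0$ in Theorem 4.6 yields a statement about the usual proximal algorithm in Lebesgue spaces.

**Corollary 5.2.** *Let $L^q(\mu)$ be infinite dimensional, where $1<q<\infty$ and $q\ne2$, and let $\liminf_nr_n>0$. There are a Lipschitz convex function $f$ on $L^q(\mu)$, a minimizer $\bar w$ of $f$, and points $w^{(k)}\to w$ with the following property. For the algorithm*

$$w_{n+1}=\arg\min_{y\in L^q(\mu)}\Big\{f(y)+\frac1{2r_n}\phi(y,w_n)\Big\}, \tag{5.2}$$

*the sequences $\{w_n\}$ and $\{w_n^{(k)}\}$ starting at $w$ and $w^{(k)}$ satisfy*

$$\liminf_{n\to\infty}\|w_n-\bar w\|>0,\qquad \lim_{k\to\infty}\limsup_{n\to\infty}\|w_n^{(k)}-\bar w\|=0.$$

*Proof.* Apply Theorem 4.6 in $E=L^p(\mu)$, where $1/p+1/q=1$, with $\alpha_n=\beta_n=0$. By (5.1), the sequence $w_n=Jx_n$ satisfies (5.2). Put $w=Jx$, $w^{(k)}=Ju^{(k)}$ and $\bar w=Jz$. Since $J$ is a norm homeomorphism, both assertions follow from (4.18). □
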